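# A Short Proof of Consistency Amplification by Label Cleaning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Duchi showed that any identifying surrogate loss, when fit to majority-vote labels, satisfies a linear comparison inequality above an explicit level of excess risk. We prove their theorem by correcting a predictor on a single set: the inputs where it errs although the vote is reliable. The argument needs no calibration functions and no convexity, and its only outside ingredient is Hoeffding's inequality. Under the original hypotheses it lowers the constant from $16$ to $16/3$. The same correction improves the dependence of the multiclass guarantee on the number of labels, and a three-class example shows that the resulting exponent is optimal.

## 1 Introduction

Suppose that several annotators label each example in a dataset, a vote reduces their answers to one label, and we fit a model to that label by minimizing a convenient surrogate loss. Cheng and Duchi [4, Theorem 1] prove that this pipeline tolerates a poor choice of surrogate. If the surrogate identifies the right prediction from a noiseless label, then its excess risk controls the excess task risk linearly, down to a level set by the noise and the number of votes. The surrogate may be nonconvex, and it may be inconsistent on raw labels.

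Comparison inequalities of this kind go back to Zhang [12], Bartlett, Jordan, and McAuliffe [2], and Steinwart [11]. Their refinements under the noise conditions of Mammen and Tsybakov [7] cover binary classification [2], general discrete losses [9], and restricted hypothesis classes [8]. Certain inconsistent max-margin losses are known to become consistent when one label dominates [6, 10], and Cheng, Asi, and Duchi [3] study the costs and benefits of voting in parametric models.

The only earlier proof of the theorem that we know is the original one [4, Appendix B.3]. It bounds a pointwise calibration function from below and passes to a convex minorant on the well-conditioned inputs. It then proves a localized version of the nonlinear comparison inequality of [2], and finally uses convexity again to recover a linear bound. Since the conclusion is linear, one may ask whether the nonlinear steps are needed.

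We show that they are not. We compare the given predictor with one explicit competitor, which corrects its mistakes wherever the best label leads by a fixed margin. The correction lowers the surrogate risk in proportion to the mass of the corrected set, and the hypotheses force that mass to be at least a quarter of the excess task risk.

The elementary ingredients are not new. The Hoeffding bound for the vote and the two-case use of identifiability also begin the proof in [4], and we derive both in full. Splitting an excess risk according to the margin is standard; see [2] and Audibert and Tsybakov [1, Eq. (1.8)]. Our contribution is to observe that a single such split replaces the whole calibration argument, and that it yields the sharp multiclass exponent.

## 2 Preliminaries

We work in the setting of [4]. Let $(X,Y)\sim P$ take values in $\mathcal X\times\mathcal Y$, where $\mathcal Y$ has $k$ elements and $2\le k<\infty$. A predictor belongs to the class $\mathcal F$ of all measurable $f:\mathcal X\to\mathbb R^d$, and a decoder $\mathsf d$ maps $\mathbb R^d$ onto $\mathcal Y$. All given maps are measurable. For a task loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$, write
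$$
R(f)=\mathbb E[\ell(\mathsf d(f(X)),Y)],\qquad R^\star=\inf_{f\in\mathcal F}R(f).
$$
Fix a measurable choice $y^\star(x)$ of a label minimizing $\mathbb E[\ell(y,Y)\mid X=x]$, and define the pointwise excess risk
$$
\delta(y,x)=\mathbb E[\ell(y,Y)-\ell(y^\star(x),Y)\mid X=x]\in[0,1].
$$
Then $R(f)-R^\star=\mathbb E[\delta(\mathsf d(f(X)),X)]$.

### 2.1 Identifying surrogates and label aggregation

We make one assumption on the surrogate.

**Definition 1** (Identifying surrogate [4]). Let $0<C_1\le C_2<\infty$. A loss $\varphi:\mathbb R^d\times\mathcal A\to\mathbb R$ is *$(C_1,C_2)$-identifying* if each label $y$ has a target $a_y\in\mathcal A$ and a score $s_y\in\mathbb R^d$, with $\mathsf d(s_y)=y$, such that
$$
\varphi(s,a_y)-\varphi(s_y,a_y)\ge C_1\qquad\text{whenever }\mathsf d(s)\ne y, \tag{1a}
$$
$$
\varphi(s,a_{y'})-\varphi(s_y,a_{y'})\ge -C_2\qquad\text{for all }s\text{ and all }y'\ne y. \tag{1b}
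$$

Given $X$, draw $Y_1,\dots,Y_m$ independently from $P(\cdot\mid X)$. The generalized majority vote, with any rule for breaking ties, is
$$
\widehat Y\in\operatorname*{argmin}_{y\in\mathcal Y}\sum_{i=1}^m\ell(y,Y_i),\qquad A_m=a_{\widehat Y}.
$$
The aggregated surrogate risk and its infimum are
$$
R_{\varphi,A_m}(f)=\mathbb E[\varphi(f(X),A_m)],\qquad R^\star_{\varphi,A_m}=\inf_{f\in\mathcal F}R_{\varphi,A_m}(f).
$$
By (1b), each $\varphi(\cdot,a_y)$ is bounded below. Hence these risks are well defined and the infimum is finite.

### 2.2 Noise conditions

The distribution $P$ has noise exponent $\alpha\in[0,1]$, with constant $C_{\mathsf{MT}}>0$, if
$$
\mathbb P\big(\mathsf d(f(X))\ne y^\star(X)\big)\le C_{\mathsf{MT}}\,(R(f)-R^\star)^\alpha\qquad\text{for all }f\in\mathcal F. \tag{$\mathrm N_\alpha$}
$$
The margin and the noise condition number are
$$
\Delta(x)=\min_{y\ne y^\star(x)}\delta(y,x),\qquad \kappa(x)=\frac{\max_{y\ne y^\star(x)}\delta(y,x)}{\Delta(x)}.
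$$
As in the proof in [4], $y^\star(x)$ is a single label, so a tie for the best label gives $\Delta(x)=0$. A positive number divided by zero is $+\infty$, and the value assigned to $0/0$ plays no role. Section 3.3 explains why the theorem requires this treatment of ties.

Finally, define the error function
$$
e_m(t)=t\,\tau,\qquad\text{where}\qquad \tau=\sqrt{\frac2m\log\frac{4k(C_1+C_2)}{C_1}}. \tag{2}
$$

## 3 Surrogate consistency

### 3.1 Consistency amplification by majority vote

The following is Theorem 1 of [4], with $16/3$ in place of $16$.

**Theorem 1.** *Let $\varphi$ be $(C_1,C_2)$-identifying, and let $P$ satisfy $(\mathrm N_\alpha)$ for some $\alpha\in[0,1]$. If $M>0$ and $f\in\mathcal F$ satisfy*
$$
R(f)-R^\star\ge 2\,\mathbb P(\kappa(X)>M)+\big(4C_{\mathsf{MT}}\,e_m(M)\big)^{\frac1{1-\alpha}}, \tag{3}
$$
*then*
$$
R(f)-R^\star\le\frac{16}{3C_1}\big(R_{\varphi,A_m}(f)-R^\star_{\varphi,A_m}\big).
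$$

At $\alpha=1$, the power in (3) takes its limiting value: $0$, $1$, or $\infty$ according as the base is less than, equal to, or greater than $1$.

Appendix A.1 contains the entire proof. It considers the set $B$ on which $f$ errs and $\Delta\ge\tau$. Correcting $f$ on $B$ saves at least $\frac34C_1\,\mathbb P(X\in B)$ in surrogate risk, and (3) gives $\mathbb P(X\in B)\ge\frac14(R(f)-R^\star)$.

### 3.2 A guarantee without the condition number

The first of these two estimates holds for every distribution, which gives the following consequence (see Appendix A.2).

**Corollary 1.** *Let $\varphi$ be $(C_1,C_2)$-identifying. For every $P$ and every $f\in\mathcal F$,*
$$
R(f)-R^\star\le\frac4{3C_1}\big(R_{\varphi,A_m}(f)-R^\star_{\varphi,A_m}\big)+\mathbb P(\Delta(X)<\tau). \tag{4}
$$
*Under $(\mathrm N_\alpha)$ with $\alpha<1$, the last term is at most $(C_{\mathsf{MT}}\tau^\alpha)^{1/(1-\alpha)}$. Under $(\mathrm N_1)$, it vanishes once $C_{\mathsf{MT}}\tau<1$.*

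For $0<\alpha<1$, a linear comparison inequality with constant $8/(3C_1)$ therefore holds whenever
$$
R(f)-R^\star\ge 2(C_{\mathsf{MT}}\tau^\alpha)^{\frac1{1-\alpha}}.
$$
This threshold has order $m^{-\alpha/(2(1-\alpha))}$. For $k\ge3$, Cheng and Duchi optimize over $M$ in (3) and obtain order $m^{-\alpha/(2(1-\alpha^2))}$. At $\alpha=1/2$, for example, the threshold improves from $m^{-1/3}$ to $m^{-1/2}$. When $\kappa$ is bounded, Theorem 1 remains the stronger statement, with threshold of order $m^{-1/(2(1-\alpha))}$.

### 3.3 A matching example: least squares with three classes

Take $\mathcal Y=\{-1,0,1\}$ with the zero-one loss. Let $\mathsf d$ round a real score to a nearest label, and let $\varphi(s,a)=(s-a)^2$. With $a_y=s_y=y$, this surrogate is $(\frac14,4)$-identifying. When the vote is nearly as likely to be $-1$ as $1$, least squares predicts $0$, even if that label never occurs. Appendix A.3 turns this observation into a lower bound.

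**Proposition 1.** *In this problem, for each $\alpha\in(0,1)$ there is a distribution satisfying $(\mathrm N_\alpha)$ such that, for every odd $m$, the minimizer $f_m$ of $R_{\varphi,A_m}$ satisfies*
$$
R(f_m)-R^\star\ge\tfrac12\,(9m)^{-\frac{\alpha}{2(1-\alpha)}}.
$$

Since $f_m$ has zero excess surrogate risk, no comparison inequality can apply at its level of task risk. The exponent of $m$ in Corollary 1 is therefore optimal.

The same problem explains our convention on ties. For $\alpha>0$ the convention is immaterial: applying $(\mathrm N_\alpha)$ to an optimal predictor that departs from $y^\star$ at every tie shows that ties have probability zero.

For $\alpha=0$, let $Y$ be uniform on $\{-1,1\}$ and independent of $X$. For every odd $m$, the predictor $f=0$ minimizes the surrogate risk and has excess task risk $1/2$. If the definition of $\kappa$ omitted both optimal labels, it would give $\kappa=1$. The right side of (3) at $M=1$ would then tend to zero, and the theorem would be false for large odd $m$.

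## 4 Discussion and future work

Consistency amplification rests on one fact: where the vote is reliable, each mistake costs a fixed amount of surrogate risk. The noise conditions serve only to bound the task risk on the remaining inputs.

**The role of the condition number.** Cheng and Duchi [4, Section 6] ask for explicit failure modes that clarify the role of $\kappa$. Proposition 1 supplies one. With unbounded $\kappa$, three classes already rule out the threshold $m^{-1/(2(1-\alpha))}$ available for two. We have not determined the optimal joint dependence on $k$ and $C_2/C_1$.

**Restricted hypothesis classes.** The proof needs the corrected predictor to lie in $\mathcal F$, which typically fails for parametric models. The asymptotic results for such models in [4, Section 4] are separate from Theorem 1, and we do not treat them here. It would be useful to know when an approximate correction within the class gives a guarantee at finite $m$.

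## Appendix A. Consistency proofs

We use Hoeffding's inequality [5, Theorem 2] in the following form: if $V_1,\dots,V_m$ are i.i.d. in $[-1,1]$ with mean at least $\tau>0$, then $\mathbb P(\sum_iV_i\le0)\le e^{-m\tau^2/2}$.

### A.1 Proof of Theorem 1

Write $r=R(f)-R^\star$ and set
$$
W=\{x:\mathsf d(f(x))\ne y^\star(x)\},\qquad B=\{x\in W:\Delta(x)\ge\tau\}.
$$

**Part 1: correcting $f$ on $B$.** Let $g(x)=s_{y^\star(x)}$ for $x\in B$, and $g(x)=f(x)$ otherwise. Condition on $X=x\in B$. A label $y\ne y^\star(x)$ can win the vote only if $\sum_i[\ell(y,Y_i)-\ell(y^\star(x),Y_i)]\le0$. The summands are i.i.d. in $[-1,1]$ with mean $\delta(y,x)\ge\tau$. Hoeffding's inequality, a union bound, and (2) give
$$
q:=\mathbb P\big(\widehat Y\ne y^\star(x)\mid X=x\big)\le ke^{-m\tau^2/2}=\frac{C_1}{4(C_1+C_2)}.
$$
Using (1a) when $\widehat Y=y^\star(x)$ and (1b) otherwise,
$$
\mathbb E[\varphi(f(x),A_m)-\varphi(g(x),A_m)\mid X=x]\ge C_1(1-q)-C_2q\ge\tfrac34C_1.
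$$
Since $f=g$ off $B$, integrating over $x$ yields
$$
R_{\varphi,A_m}(f)-\tfrac34C_1\,\mathbb P(X\in B)\ \ge\ R_{\varphi,A_m}(g)\ \ge\ R^\star_{\varphi,A_m}. \tag{5}
$$

**Part 2: bounding the mass of $B$.** We may assume $r>0$. The excess risk $\delta(\mathsf d(f(x)),x)$ is at most $1$ and vanishes off $W$. If $x\in W\setminus B$ and $\kappa(x)\le M$, it is at most $M\Delta(x)\le M\tau$. Hence
$$
r\le\mathbb P(X\in B)+\mathbb P(\kappa(X)>M)+M\tau\,\mathbb P(X\in W).
$$
By (3), the second term is at most $r/2$, and $4C_{\mathsf{MT}}M\tau\le r^{1-\alpha}$ (also when $\alpha=1$). By $(\mathrm N_\alpha)$, the third term is then at most $M\tau\,C_{\mathsf{MT}}\,r^\alpha\le r/4$. Thus $\mathbb P(X\in B)\ge r/4$, and (5) gives
$$
R_{\varphi,A_m}(f)-R^\star_{\varphi,A_m}\ge\tfrac3{16}C_1r.\qquad\blacksquare
$$

### A.2 Proof of Corollary 1

The derivation of (5) used neither (3) nor $(\mathrm N_\alpha)$. Combining (5) with
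$$
R(f)-R^\star\le\mathbb P(X\in W)\le\mathbb P(X\in B)+\mathbb P(\Delta(X)<\tau)
$$
proves (4).

We bound $p=\mathbb P(\Delta(X)<\tau)$ by the standard argument relating the two forms of the noise condition [2, 4]. Where $\Delta(x)<\tau$, let $h(x)=s_y$ for the first label $y\ne y^\star(x)$, in a fixed ordering, with $\delta(y,x)=\Delta(x)$. Elsewhere let $h(x)=s_{y^\star(x)}$. Then $\mathsf d\circ h$ differs from $y^\star$ with probability $p$, and $R(h)-R^\star\le\tau p$. Condition $(\mathrm N_\alpha)$ gives $p\le C_{\mathsf{MT}}(\tau p)^\alpha$, and both remaining claims follow by rearranging. $\blacksquare$

### A.3 Proof of Proposition 1

Set $\beta=\alpha/(1-\alpha)$. On $\mathcal X=[0,1]$, take
$$
\mathbb P(X\le t)=t^\beta,\qquad \mathbb P(Y=\pm1\mid X=x)=\frac{1\pm x}2.
$$
Then $y^\star=1$, $\delta(-1,x)=x$, and $\delta(0,x)=(1+x)/2\ge x$. The quantile function of $X$ is $u\mapsto u^{1/\beta}$, so a predictor that errs on a set of mass $p$ has excess risk at least $\int_0^pu^{1/\beta}\,du=\alpha p^{1/\alpha}$. Thus $(\mathrm N_\alpha)$ holds with $C_{\mathsf{MT}}=\alpha^{-\alpha}$.

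For odd $m$, the vote is $\widehat Y=\operatorname{sign}(\sum_iY_i)$, and the almost surely unique least squares minimizer is $f_m(x)=\mathbb E[\widehat Y\mid X=x]$. Let $\mathbb E_0$ denote expectation when the $Y_i$ are independent uniform signs. Relative to that law, the labels at $x$ have density $L=\prod_i(1+xY_i)$. We have $\mathbb E_0\widehat Y=0$, $\mathbb E_0L=1$, and $\mathbb E_0L^2=(1+x^2)^m$, so the Cauchy–Schwarz inequality gives
$$
f_m(x)^2=\big(\mathbb E_0[\widehat Y(L-1)]\big)^2\le(1+x^2)^m-1\le e^{mx^2}-1.
$$
For $x\le(9m)^{-1/2}$, the right side is at most $e^{1/9}-1<1/4$. On this interval, which has mass $(9m)^{-\beta/2}$, the predictor $f_m$ therefore decodes to $0$ and incurs pointwise excess risk at least $1/2$. $\blacksquare$
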